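# The critical threshold for uniform-in-bandwidth consistency of kernel estimators of Rényi and Tsallis divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel plug-in estimator of a Rényi or Tsallis divergence from a known density $g$ on $\mathbb R^d$ ignores the region where the density estimate does not exceed a threshold $\gamma$. We ask how small $\gamma$ may be if the estimator is to be strongly consistent for every sampling density, uniformly in the bandwidth $h$. For orders $\alpha>1$ the critical value is $\lfloor\alpha\rfloor\sup K/(nh^d)$, where $K$ is the kernel. From this value upwards, consistency holds if and only if $g$ satisfies a Muckenhoupt condition in which the integrals of $g^{1-\alpha}$ are capped at $\gamma^{-\alpha}$. At integer orders, uniformity over a widening range of bandwidths raises the critical threshold by exactly the contribution of one observation. When $g$ is replaced by a local average, or by an estimate from a second sample, no condition on either density is needed.

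**Contents.** 1. Introduction. 2. Divergence Measures and Estimation. 3. Main Results. 4. Concluding remarks and future works. 5. Proofs of main results.

## 1. Introduction

The Rényi and Tsallis divergences compare two densities through the integral $\int f^\alpha g^{1-\alpha}$. Orders $\alpha<1$ include the Hellinger and Bhattacharyya distances. Orders $\alpha>1$ include Pearson's $\chi^2$ divergence and are used in goodness-of-fit testing, importance sampling and differential privacy. They are harder to estimate, because errors are magnified wherever $g$ is small.

Dhaker, Ngom, Mendy and Deme [7] estimate this integral, for known $g$, by inserting a kernel estimator of $f$ and integrating over the set where it reaches a threshold $\gamma_n$. The construction follows the entropy estimator of Bouzebda and Elhattab [3]. Using results of Einmahl and Mason [9], they obtain consistency uniformly in the bandwidth for $\alpha\in(0,1)$, bounded Lipschitz $f$ and $\int g^{1-\alpha}<\infty$. When $\alpha>1$, no density on $\mathbb R^d$ satisfies the last condition. Both papers ask for uniformity in the threshold, and [7] also asks about unknown $g$.

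For $\alpha>1$, kernel estimators have been analysed by Krishnamurthy et al. [12], Singh and Póczos [18] and Moon et al. [15]. They obtain rates for smooth densities that are bounded above and away from zero on a compact support. Berrett and Samworth [1] remove the lower bound for an efficient nearest neighbour estimator, under boundedness, smoothness and tail assumptions. Birrell et al. [2] treat unbounded supports with variational estimators, under moment conditions, and prove convergence in probability in an iterated limit. Necessary and sufficient conditions are known in two neighbouring problems: weighted uniform convergence of kernel density estimators (Giné, Koltchinskii and Zinn [10]) and the Kozachenko–Leonenko entropy estimate (Devroye and Györfi [6]).

The purpose of this paper is to determine what the threshold in [7] has to remove, and for which $g$ this is enough. We assume nothing about $f$, not even that the divergence is finite. We find that the threshold must remove clusters of at most $\lfloor\alpha\rfloor$ observations. The only remaining obstruction is a capped form of Muckenhoupt's condition [16] on $g$. To our knowledge these are the first necessary and sufficient conditions for the consistency of a kernel estimator of a divergence of order $\alpha>1$. They are new even for a single bandwidth sequence.

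Section 2 defines the estimators and Section 3 states the results. Section 4 discusses their scope, and Section 5 contains the proofs.

## 2. Divergence Measures and Estimation

Let $f,g$ be densities on $\mathbb R^d$, with distributions $F,G$. For $\alpha>0$, $\alpha\ne1$, put
$$
\mathcal D_\alpha(f,g)=\int f^\alpha g^{1-\alpha}\,dx,\qquad
\mathcal D^R_\alpha=\frac{\log\mathcal D_\alpha}{\alpha-1},\qquad
\mathcal D^T_\alpha=\frac{\mathcal D_\alpha-1}{\alpha-1}.
$$
Negative powers of $0$ equal $\infty$, and $0\cdot\infty=0$. We use the same notation for nonnegative functions that are not densities. The Rényi and Tsallis divergences $\mathcal D^R_\alpha$, $\mathcal D^T_\alpha$ are continuous and strictly monotone in $\mathcal D_\alpha$, so all the consistency statements below apply to them too.

We use two conditions on the kernel.

**(K.1)** $K$ is bounded and measurable, vanishes outside $[-1/2,1/2]^d$, and $\int K=1$. We write $\kappa=\sup K$, so that $\kappa\ge1$.

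**(K.2)** $K\ge0$, $K$ is continuous at $0$, and $K(0)=\kappa$.

Condition (K.1) is assumed throughout. Condition (K.2) is used only to prove inconsistency, so the positive results cover kernels of higher order.

Let $X_1,X_2,\dots$ be independent with density $f$. For $h>0$ and $\gamma\ge0$ define
$$
\widehat f_{n,h}(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad
\widetilde f_{n,h,\gamma}=\widehat f_{n,h}\,\mathbf 1\{\widehat f_{n,h}>\gamma\},\qquad
\widehat{\mathcal D}_{n,h,\gamma}=\mathcal D_\alpha(\widetilde f_{n,h,\gamma},g).
$$
This is the estimator of [7], except that the inequality is strict. This convention makes the critical threshold itself admissible.

A *scheme* is a sequence of nonempty deterministic sets $T_n\subset(0,\infty)\times[0,\infty)$ such that
$$
\sup_{(h,\gamma)\in T_n}\Big(h+\gamma+\frac1{nh^d}\Big)\longrightarrow0 .
$$
It is *universally consistent for $g$* if, for every density $f$, with probability 1,
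$$
\lim_n\,\inf_{T_n}\widehat{\mathcal D}_{n,h,\gamma}=\lim_n\,\sup_{T_n}\widehat{\mathcal D}_{n,h,\gamma}=\mathcal D_\alpha(f,g)\quad\text{in }[0,\infty].
$$
In that case every data-driven choice of $(h,\gamma)$ in $T_n$ gives a strongly consistent estimator.

Cubes have sides parallel to the axes, and $|Q|$ denotes volume. For $\alpha>1$ let $w=g^{1-\alpha}$ and $W(E)=\int_Ew\,dx$. Hölder's inequality gives
$$
W(E)\ge|E|^\alpha G(E)^{1-\alpha},\qquad 0<|E|<\infty. \tag{2.1}
$$
Our criterion involves the quantity
$$
\mathcal A(h,\gamma)=\sup_{Q\text{ of side }h}\frac{G(Q)^{\alpha-1}\min\{W(Q),\gamma^{-\alpha}\}}{|Q|^\alpha}. \tag{2.2}
$$
As $\gamma\downarrow0$ it increases to $\mathcal A(h,0)$, which is the Muckenhoupt $A_\alpha$ characteristic of the weight $w$ over cubes of side $h$.

## 3. Main Results

The first lemma is a variant of the $L_1$ consistency theorem of Devroye and Györfi [5, Chapters 3 and 6]. It shows that orders below one need neither a threshold nor any assumption on the densities.

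**Lemma 1.** *For every $f$, with probability 1, $\|\widetilde f_{n,h,\gamma}-f\|_1\to0$ as $h+\gamma+1/(nh^d)\to0$. If $0<\alpha<1$, every scheme is universally consistent for every $g$.*

**From now on $\alpha>1$.** The second lemma shows that the boundedness of $\mathcal A$ is unaffected by a bounded change of scale.

**Lemma 2.** *For $0<\delta\le1$,*
$$
\mathcal A(\delta h,\gamma)\le\delta^{-d\alpha}\mathcal A(h,\gamma),\qquad
\mathcal A(2h,\gamma)\le4^{d\alpha}\big(1\vee\mathcal A(h,\gamma)\big)^3 .
$$

The third lemma is the main probabilistic tool. A *grid* is a nested sequence $(\mathcal Q_j)_{j\ge0}$ of partitions of $\mathbb R^d$ into half-open cubes of side $2^{-j}$. Let $N_n(Q)=\#\{i\le n:X_i\in Q\}$ and $\widehat r_n(Q)=N_n(Q)/(nG(Q))$. Summing over cubes with $G(Q)>0$, put
$$
S^{(m)}_{n,j}(L)=\sum_{Q\in\mathcal Q_j}G(Q)\,\widehat r_n(Q)^\alpha\,\mathbf 1\{N_n(Q)\ge m,\ \widehat r_n(Q)>L\}.
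$$

**Lemma 3.** *Let $m>\alpha$ be an integer and let $\mathcal D_\alpha(f,g)<\infty$. For every grid, with probability 1,*
$$
\lim_{L\to\infty}\ \limsup_{j\to\infty}\ \sup_{n\ge1}S^{(m)}_{n,j}(L)=0 .
$$

We can now state the criterion.

**Theorem 1.** *Let $g$ be any density, and let $(T_n)$ be a scheme such that, for large $n$,*
$$
nh^d\gamma\ge\lfloor\alpha\rfloor\kappa\qquad\text{for all }(h,\gamma)\in T_n. \tag{3.1}
$$
*The scheme is universally consistent for $g$ if*
$$
\limsup_{n\to\infty}\ \sup_{(h,\gamma)\in T_n}\mathcal A(h,\gamma)<\infty. \tag{3.2}
$$
*Conversely, if (K.2) holds and (3.2) fails, there is a density $f$ with $\mathcal D_\alpha(f,g)<\infty$ such that $\widehat{\mathcal D}_{n_s,h_s,\gamma_s}\to\infty$ a.s., for some deterministic $n_s\uparrow\infty$ and $(h_s,\gamma_s)\in T_{n_s}$.*

**Corollary 1.** *Assume (K.2). All schemes satisfying (3.1) are universally consistent for $g$ if and only if $\limsup_{h\to0}\mathcal A(h,0)<\infty$.*

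This is the $A_\alpha$ condition for $g^{1-\alpha}$ restricted to small cubes, as in Rychkov [17]. It holds whenever $\log g$ is uniformly continuous, hence for the Laplace, logistic and Student densities. For other references the cap matters.

**Corollary 2.** *Assume (K.2), and let $(T_n)$ be a scheme satisfying (3.1).*

*(i) It is universally consistent for the standard Gaussian density if and only if*
$$\limsup_n\sup_{T_n}h^2\log(1/\gamma)<\infty.$$

*(ii) For $d=1$ and $a>-1$, it is universally consistent for $g(x)\propto x^ae^{-x}\mathbf 1\{x>0\}$ if and only if*
$$\limsup_n\sup_{T_n}h^{a(\alpha-1)-1}\gamma^{-\alpha}<\infty.$$

The next theorem shows that, for noninteger $\alpha$, the constant in (3.1) cannot be lowered for any $g$ or any bandwidth sequence. It also shows that the estimator without a threshold is never universally consistent when $\alpha>1$.

**Theorem 2.** *Assume (K.2), and let $(T_n)$ be a scheme with*
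$$
\liminf_n\ \inf_{T_n}\,nh^d\gamma<(\lceil\alpha\rceil-1)\kappa .
$$
*For every density $g$ there is a density $f$ with $\mathcal D_\alpha(f,g)<\infty$ and $\limsup_n\sup_{T_n}\widehat{\mathcal D}_{n,h,\gamma}=\infty$ a.s.*

At integer orders, Theorems 1 and 2 leave the interval $[(\alpha-1)\kappa,\alpha\kappa)$ undecided. There the answer depends on the range of bandwidths. We use the following condition, which holds for the densities characterized in Corollary 1 and for the Gaussian density.

**(G.1)** $\limsup_{h\to0}\mathcal A(h,h^c)<\infty$ for every $c>0$.

**Theorem 3.** *Assume (K.2) and (G.1). Let $0<\varepsilon<\beta<1/d$, and let $\rho_n\ge1$ be nondecreasing with $\rho_nn^{-\beta}\le n^{-\varepsilon}$ for large $n$. For $t\ge0$, the scheme*
$$
T_n=\Big\{\Big(h,\frac t{nh^d}\Big):\ n^{-\beta}\le h\le\rho_nn^{-\beta}\Big\}
$$
*is universally consistent for $g$ if and only if*
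$$
t\ \ge\ \begin{cases}(\lceil\alpha\rceil-1)\,\kappa&\text{when }(\rho_n)\text{ is bounded},\\ \lfloor\alpha\rfloor\,\kappa&\text{when }\rho_n\to\infty.\end{cases}
$$

For the $\chi^2$ divergence, therefore, removing isolated observations suffices on $[n^{-\beta},Cn^{-\beta}]$ for every $C$. On $[n^{-\beta},n^{-\beta}\log\log n]$, isolated pairs must be removed as well.

Finally, condition (3.2) disappears if $g$ is smoothed too. Let $B_{x,h}=x+[-6h,6h]^d$. Let $Y_1,Y_2,\dots$ be independent with density $g$ and independent of the $X_i$, and let $n'=n'(n)$ be deterministic. Put
$$
g_h(x)=\frac{G(B_{x,h})}{|B_{x,h}|},\qquad
\check g_{n,h}(x)=\frac{1+\#\{i\le n':Y_i\in B_{x,h}\}}{n'|B_{x,h}|}.
$$
Adding one to the count is a standard device; see Bu et al. [4] for its use in divergence estimation.

**Theorem 4.** *Let $(T_n)$ be a scheme satisfying (3.1), and let $f,g$ be arbitrary densities. With probability 1, $\mathcal D_\alpha(\widetilde f_{n,h,\gamma},g_h)\to\mathcal D_\alpha(f,g)$ in $[0,\infty]$, uniformly on $T_n$. The same holds for $\mathcal D_\alpha(\widetilde f_{n,h,\gamma},\check g_{n,h})$ if $\inf_{T_n}n'h^d\to\infty$.*

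All these statements are proved in Section 5.

## 4. Concluding remarks and future works

The integer in (3.1) has a simple explanation. Consider a small cube with expected count $\lambda\ll1$. Its share of the divergence is proportional to $\lambda^\alpha$, while it receives $m$ observations with probability of order $\lambda^m$. Clusters of size $m>\alpha$ are therefore rare enough to be harmless. Clusters of size $m=\alpha$ do harm when the same region can be examined at many sample sizes, which a widening range of bandwidths allows. A similar count underlies the restriction $\alpha<k+1$ for the $k$-nearest neighbour estimators of Leonenko, Pronzato and Savani [13].

As far as consistency is concerned, Lemma 1 and Theorem 1 provide the uniformity in the threshold requested in [7], and Theorem 4 treats unknown $g$ for $\alpha>1$. We give no rates. We also do not treat kernels of unbounded support or the Kullback–Leibler divergence. In the latter case we expect an integrated form of the $A_\infty$ condition to appear, but we have not proved this.

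## 5. Proofs of main results

The letters $C,c$ denote positive constants that may change from line to line. Limits in $L$ are taken along the integers.

We use the negative association of multinomial indicators (Joag-Dev and Proschan [11]) in the following form.

**(NA)** Let $E_1,\dots,E_p$ be disjoint Borel sets, and let $\phi_u\ge0$ be a function of $(\mathbf 1\{X_i\in E_u\})_{i\le n}$. If the $\phi_u$ are all nondecreasing, or all nonincreasing, then $\mathbb E\prod_u\phi_u\le\prod_u\mathbb E\phi_u$.

### Proof of Lemma 1

Let $K_h=h^{-d}K(\cdot/h)$ and $\omega(s)=\sup_{|u|_\infty\le s}\|K(\cdot+u)-K\|_1$, so that $\omega(0+)=0$. Fix an integer $b\geq 1$. Partition $\mathbb R^d$ into cubes of volume $b^2/n$ and put $H_n=\sum_Q|N_n(Q)/n-F(Q)|$.

Let $I_b$ be the centred cube of volume $b$. It meets $(1+o(1))n/b$ cells, so the Cauchy–Schwarz inequality gives $\limsup\mathbb EH_n\le b^{-1/2}+2F(I_b^c)$. The bounded differences inequality gives $\mathbb P(H_n>\mathbb EH_n+u)\le e^{-nu^2/2}$. Hence $\limsup H_n$ obeys the same bound a.s.

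Moving the mass of each cell to its centre yields
$$
\|\widehat f_{n,h}-f\|_1\le\|K\|_1H_n+2\omega\big((b^2/(nh^d))^{1/d}\big)+\|K_h*f-f\|_1 .
$$
Let $h+1/(nh^d)\to0$ and then $b\to\infty$. This proves the first assertion for $\widehat f_{n,h}$.

Where $\widehat f_{n,h}\le\gamma$ we have $f\le(f\wedge\gamma)+|f-\widehat f_{n,h}|$. Thresholding therefore adds at most $\int f\wedge\gamma$ to the error, and this tends to $0$ with $\gamma$. For $\alpha<1$, Hölder's inequality gives
$$
|\widehat{\mathcal D}_{n,h,\gamma}-\mathcal D_\alpha(f,g)|\le\int|\widetilde f_{n,h,\gamma}-f|^\alpha g^{1-\alpha}\le\|\widetilde f_{n,h,\gamma}-f\|_1^\alpha.\qquad\square
$$

### Proof of Lemma 2

The first inequality follows by enlarging the cube. For the second, suppose that $M=1\vee\mathcal A(h,\gamma)$ is finite, and write $W_\gamma=\min\{W,\gamma^{-\alpha}\}$.

Let $Q,Q'$ have side $h$, with $|Q\cap Q'|\ge2^{-d}h^d$. Applying (2.1) to $Q\cap Q'$, we get
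$$
W_\gamma(Q')\le Mh^{d\alpha}G(Q')^{1-\alpha}\le2^{d\alpha}MW(Q).
$$
Since also $W_\gamma(Q')\le\gamma^{-\alpha}$, it follows that $W_\gamma(Q')\le2^{d\alpha}MW_\gamma(Q)$.

Split a cube $U$ of side $2h$ into $2^d$ cubes $Q_i$ of side $h$, with $Q_1$ of largest $G$-measure. Each $Q_i$ meets the central cube of side $h$ in volume $2^{-d}h^d$. Hence $W_\gamma(Q_i)\le4^{d\alpha}M^2W_\gamma(Q_1)$. As $W_\gamma$ is subadditive,
$$
G(U)^{\alpha-1}W_\gamma(U)\le2^{d\alpha}4^{d\alpha}M^2\,G(Q_1)^{\alpha-1}W_\gamma(Q_1)\le4^{d\alpha}M^3|U|^\alpha.\qquad\square
$$

### Proof of Lemma 3

Here $F\ll G$ and $r=dF/dG\in L_\alpha(G)$. Almost surely, no grid cube with $F(Q)=0$ ever receives an observation. For grid cubes with $G(Q)>0$ put
$$
r_Q=\frac{F(Q)}{G(Q)},\qquad a_Q=G(Q)r_Q^\alpha\le\int_Qr^\alpha dG,\qquad r^*(x)=\sup_{Q\ni x}r_Q .
$$
By Doob's inequality, $r^*\in L_\alpha(G)$.

*Step 1: roots.* Say that $Q$ has class $l$ if $2^{-l-1}<G(Q)\le2^{-l}$. The *root* of $Q$ is the largest grid cube of the same class that contains $Q$. Distinct roots of one class are disjoint.

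Two disjoint cubes of class $l$ cannot share a root, because their total mass exceeds $2^{-l}$. The cubes with a given root thus form a chain, with one cube at each level of an interval of levels. The chain is finite, because $\mu_j:=\sup_{Q\in\mathcal Q_j}G(Q)\to0$.

Let $q>1$, and let $P$ range over the roots. For every Borel set $\Omega$,
$$
\sum_{P\subset\Omega}G(P)^q\le\sum_{l:\,2^{-l}<2G(\Omega)}2^{-l(q-1)}G(\Omega)\le CG(\Omega)^q .
$$
The roots with $2^i<r_P\le2^{i+1}$ lie in $\{r^*>2^i\}$. Therefore
$$
\sum_Pa_P^q\le C\sum_{i\in\mathbb Z}\big(2^{i\alpha}G(r^*>2^i)\big)^q\le C\Big(\int (r^{*})^{\alpha}dG\Big)^q<\infty. \tag{5.1}
$$
This is a dyadic form of the Carleson–Duren embedding [8].

*Step 2: three properties.* Put $R_Q=\sup_n\widehat r_n(Q)\mathbf 1\{N_n(Q)\ge m\}$. These variables have the following properties.

- **(a)** $\mathbb P(R_Q>u)\le C(r_Q/u)^m$ for $u>0$.
- **(b)** $R_Q\le2R_{Q'}$ if $Q\subset Q'$ have the same root.
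- **(c)** $\mathbb E\prod\phi(R_Q)\le\prod\mathbb E\phi(R_Q)$ for finitely many distinct cubes of one level and every bounded, nondecreasing, left-continuous $\phi\ge0$.

For (a), note that $U_n=\binom{N_n(Q)}m/\binom nm$, $n\ge m$, is a U-statistic, hence a reverse martingale, with mean $F(Q)^m$. Also $(N_n(Q)/n)^m\mathbf 1\{N_n(Q)\ge m\}\le e^mU_n$. The maximal inequality gives (a). Property (b) holds because $G(Q')\le2G(Q)$. For (c), restrict the suprema to finitely many $n$, apply (NA) and pass to the limit.

Put $\xi_Q(L)=G(Q)R_Q^\alpha\mathbf 1\{R_Q>L\}$. Using only (a), (b) and (c), we shall show that
$$
\lim_{L\to\infty}\limsup_{j\to\infty}\sum_{Q\in\mathcal Q_j}\xi_Q(L)=0\quad\text{a.s.} \tag{5.2}
$$
This implies the lemma. Since $m>\alpha$, integrating (a) gives
$$
\mathbb E\xi_Q(L)\le CG(Q)\psi_L(r_Q),\qquad\psi_L(u)=u^\alpha\big(1\wedge (u/L)\big)^{m-\alpha}. \tag{5.3}
$$

*Step 3: single terms.* List the roots with $a_P>0$ as $P_1,P_2,\dots$, with $a_{P_i}$ nonincreasing. Choose $q>1$ and $\eta>0$ such that $(1/q-\eta)m/\alpha>1$. By (5.1), $a_{P_i}\le Ci^{-1/q}$. By (a),
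$$
\mathbb P\big(G(P_i)R_{P_i}^\alpha>i^{-\eta}\big)\le C(i^\eta a_{P_i})^{m/\alpha},
$$
which is summable.

Let $\mathcal Q_{j,s}$ consist of the cubes of level $j$ whose root is some $P_i$ with $2^s\le i<2^{s+1}$. By the Borel–Cantelli lemma and (b), a.s. for all large $s$,
$$
\xi_Q(L)\le\tau_s:=2^{\alpha-s\eta}\qquad\text{for all }j\text{ and all }Q\in\mathcal Q_{j,s}. \tag{5.4}
$$

*Step 4: sums.* Fix $L$. By (c), the bound $e^x\le1+2x$ on $[0,1]$ and Markov's inequality, for $s\ge1$,
$$
\mathbb P\Big(\sum_{Q\in\mathcal Q_{j,s}}\xi_Q(L)\wedge\tau_s>2\sum_{Q\in\mathcal Q_{j,s}}\mathbb E\xi_Q(L)+s^{-2}\Big)\le\exp(-s^{-2}/\tau_s). \tag{5.5}
$$
As $j$ increases, the set of roots of $\mathcal Q_{j,s}$ changes at most $2^{s+1}$ times, because each root enters once and leaves once. So there is a deterministic set $J_s$ of at most $2^{s+1}+1$ levels with the following property: for every $j$ there is $j'\in J_s$ such that $j'\le j$ and $\mathcal Q_{j',s}$ has the same roots as $\mathcal Q_{j,s}$.

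The bounds (5.5) are summable over $s$ and $j\in J_s$. Together with (5.4), this shows that a.s., for all large $s$ and all $j'\in J_s$,
$$
\sum_{Q'\in\mathcal Q_{j',s}}\xi_{Q'}(L)\le2\sum_{Q'\in\mathcal Q_{j',s}}\mathbb E\xi_{Q'}(L)+s^{-2}.
$$

Given $j$, take $j'$ as above. Passing from $Q$ to its ancestor $Q'$ at level $j'$ is a root-preserving bijection from $\mathcal Q_{j,s}$ onto $\mathcal Q_{j',s}$. By (b), $\xi_Q(2L)\le2^\alpha\xi_{Q'}(L)$. Moreover $G(Q')\le2G(Q)$, and $r_{Q'}\le r^*$ on $Q$. So (5.3) gives $\mathbb E\xi_{Q'}(L)\le C\int_Q\psi_L(r^*)\,dG$. Thus a.s., for all large $s$ and every $j$,
$$
\sum_{Q\in\mathcal Q_{j,s}}\xi_Q(2L)\le C\sum_{Q\in\mathcal Q_{j,s}}\int_Q\psi_L(r^*)\,dG+2^\alpha s^{-2}.
$$

For each fixed $s$, the set $\mathcal Q_{j,s}$ is empty for large $j$. Cubes whose root has $a_P=0$ contribute nothing, by (a). Summing over $s$, we obtain
$$
\limsup_j\sum_{Q\in\mathcal Q_j}\xi_Q(2L)\le C\int\psi_L(r^*)\,dG\quad\text{a.s.}
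$$
The right side tends to $0$ as $L\to\infty$, by dominated convergence. This proves (5.2). $\square$

### Proof of Theorem 1: sufficiency

We write $\widehat f,\widetilde f$ without their indices.

*Step 1: truncating the likelihood ratio.* The function $\Phi_\Lambda(a,b)=\min\{a^\alpha b^{1-\alpha},\Lambda^{\alpha-1}a\}$ is Lipschitz on $[0,\infty)^2$, and it equals $a^\alpha b^{1-\alpha}$ when $a\le\Lambda b$. By Lemma 1, a.s. $\int\Phi_\Lambda(\widetilde f,g)\to\int\Phi_\Lambda(f,g)$ uniformly on $T_n$. This limit increases to $\mathcal D_\alpha(f,g)$ as $\Lambda\to\infty$. Hence
$$\liminf_n\inf_{T_n}\widehat{\mathcal D}_{n,h,\gamma}\ge\mathcal D_\alpha(f,g).$$
It remains to prove, when $\mathcal D_\alpha(f,g)<\infty$, that
$$
\lim_{\Lambda\to\infty}\limsup_n\sup_{T_n}\int_{\{\widetilde f>\Lambda g\}}\widetilde f^{\,\alpha}w\,dx=0\quad\text{a.s.} \tag{5.6}
$$

*Step 2: passing to grids.* We use the standard one-third trick (see, e.g., [14]). For $v\in\{0,1/3\}^d$, the cubes $2^{-j}([0,1)^d+z+(-1)^jv)$, $z\in\mathbb Z^d$, form a grid. Define $j(h)$ by $3h<2^{-j(h)}\le6h$. In each coordinate, the endpoints of the two partitions of level $j$ are at least $2^{-j}/3$ apart. So every closed cube of side $h$ lies in a cube of level $j(h)$ of one of these $2^d$ grids.

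The rest of the argument uses only (3.2) and the following two facts, for some integer $m\ge2$:
$$
nh^d\gamma\ge(m-1)\kappa\ \text{ on }T_n\text{ for large }n,\qquad
\lim_{L}\limsup_n\sup_{T_n}S^{(m)}_{n,j(h)}(L)=0\ \text{ a.s. for each grid}. \tag{5.7}
$$
By (3.1) and Lemma 3, they hold with $m=\lfloor\alpha\rfloor+1$.

If $\widehat f(x)>\gamma$, then $x+[-h/2,h/2]^d$ contains at least $m$ observations. Attach to $x$ a grid cube $Q$ of level $j(h)$ that contains this set. With $c_0=6^d\kappa$ and $\bar g_Q=G(Q)/|Q|$, we then have
$$
N_n(Q)\ge m,\qquad\gamma<\widehat f(x)\le y_Q:=c_0\,\widehat r_n(Q)\,\bar g_Q. \tag{5.8}
$$

*Step 3: the cap is eventually not reached.* By (3.2) and Lemma 2, there is $M$ such that $\mathcal A(2^{-j(h)},\gamma)\le M$ on $T_n$ for large $n$. Every attached cube therefore satisfies, for each $L$,
$$
y_Q^\alpha\min\{W(Q),\gamma^{-\alpha}\}\le Mc_0^\alpha\,G(Q)\widehat r_n(Q)^\alpha\le Mc_0^\alpha\big(S^{(m)}_{n,j(h)}(L)+L^\alpha\mu_{j(h)}\big).
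$$
By (5.7), a.s. the left side is less than $1$ for all large $n$, uniformly over $T_n$ and over the attached cubes. Since $y_Q>\gamma$, the minimum must then be $W(Q)$.

Call a cube *regular* if $G(Q)>0$ and $G(Q)^{\alpha-1}W(Q)\le M|Q|^\alpha$. We have shown that eventually every attached cube is regular and satisfies
$$
y_Q^\alpha W(Q)\le Mc_0^\alpha\,G(Q)\widehat r_n(Q)^\alpha. \tag{5.9}
$$

*Step 4: conclusion.* Take $\Lambda=2c_0L$, and suppose that $\widetilde f(x)>\Lambda g(x)$. By (5.8), the attached cube has $\widehat r_n(Q)>L$, or else $y_Q\le c_0L\bar g_Q$ and $g(x)<\bar g_Q/2$. By (5.9), the integral in (5.6) is at most the sum over the $2^d$ grids of
$$
Mc_0^\alpha S^{(m)}_{n,j(h)}(L)+(c_0L)^\alpha\epsilon_{j(h)},\qquad\text{where}\quad
\epsilon_j=\sum_{Q\in\mathcal Q_j\text{ regular}}\bar g_Q^{\,\alpha}\,W\big(Q\cap\{g<\bar g_Q/2\}\big).
$$
It is enough to show that $\epsilon_j\to0$.

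Let $Q_j(x)$ be the cube of level $j$ that contains $x$. Then $\epsilon_j=\int e_j\,dG$, where, with $Q=Q_j(x)$,
$$
e_j(x)=\mathbf 1\{Q\text{ regular}\}\ \bar g_Q^{\,\alpha-1}|Q|^{-1}W\big(Q\cap\{g<\bar g_Q/2\}\big)\le M .
$$
If $x$ lies in no regular grid cube, then $e_j(x)=0$ for all $j$. Otherwise $w$ is integrable on some grid cube containing $x$. By Lebesgue's differentiation theorem, $G$-almost every such $x$ satisfies
$$
\bar g_{Q_j(x)}\to g(x)\in(0,\infty),\qquad|Q_j(x)|^{-1}\int_{Q_j(x)}|w-w(x)|\to0 .
$$
For large $j$, the set $\{g<\bar g_{Q_j(x)}/2\}$ is contained in $\{g<\frac23g(x)\}$, on which $w\le C|w-w(x)|$. So $e_j(x)\to0$, and dominated convergence gives $\epsilon_j\to0$. This proves (5.6). $\square$

### Proof of Theorem 1: necessity

All our counterexamples use the following *gluing* construction. Suppose that $f_s\ge0$, $s\ge1$, satisfy $\sum_s\int f_s\le1$ and $\sum_s\int f_s^\alpha w<\infty$. Put $f_0=\sup_sf_s$ and $f=f_0+(1-\int f_0)g$. Then $f$ is a density, $f\ge f_s$ for all $s$, and $\mathcal D_\alpha(f,g)<\infty$.

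Choose $\delta\in(0,1)$ such that $K\ge1/2$ on $[-\delta,\delta]^d$. By Lemma 2, (3.2) also fails for $\mathcal A(\delta h,\gamma)$. So there are $n_s\uparrow\infty$, pairs $(h_s,\gamma_s)\in T_{n_s}$ satisfying (3.1), and cubes $Q_s$ of side $\delta h_s$ with
$$
G(Q_s)^{\alpha-1}\min\{W(Q_s),\gamma_s^{-\alpha}\}\ge(4^sh_s^d)^\alpha .
$$
Put $p_s=2^{-s}G(Q_s)^{1-1/\alpha}$. Glue the functions $f_s=p_sg\mathbf 1_{Q_s}/G(Q_s)$, for which $\int f_s^\alpha w=2^{-s\alpha}$. The last display gives
$$
p_s^\alpha W(Q_s)\ge(2^sh_s^d)^\alpha,\qquad p_s\ge2^s\gamma_sh_s^d .
$$
In particular $n_sp_s\ge2^s$, by (3.1). By Chebyshev's inequality and the Borel–Cantelli lemma, a.s. $N_{n_s}(Q_s)\ge n_sp_s/2$ for large $s$. Then $\widehat f_{n_s,h_s}\ge p_s/(4h_s^d)>\gamma_s$ on $Q_s$. Hence $\widehat{\mathcal D}_{n_s,h_s,\gamma_s}\ge(2^s/4)^\alpha\to\infty$. $\square$

### Proof of Corollary 1

Sufficiency follows from Theorem 1 and $\mathcal A(h,\gamma)\le\mathcal A(h,0)$.

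If the condition fails, there are positive $h_s,\gamma_s\to0$ with $\mathcal A(h_s,\gamma_s)\to\infty$. Choose $n_s\uparrow\infty$ with $n_sh_s^d\gamma_s\ge\lfloor\alpha\rfloor\kappa$, and put $T_n=\{(h_s,\gamma_s)\}$ for $n_s\le n<n_{s+1}$. This scheme satisfies (3.1) but not (3.2). $\square$

### Proof of Corollary 2

(i) Let $\sigma(v)=\int_{[-1/2,1/2]^d}e^{v\cdot u}du$. Then $1\le\sigma(v)\le e^{C|v|}$, and $\sigma(v)\to\infty$ as $|v|\to\infty$.

On the cube with centre $x$ and side $h\le1$, the value $g(x+y)$ is within constant factors of $g(x)e^{-x\cdot y}$. With $v=hx$, the ratio in (2.2) is thus within constant factors of
$$
\min\Big\{\sigma(v)^{\alpha-1}\sigma((\alpha-1)v),\ \ h^{-d}\sigma(v)^{\alpha-1}\exp\Big(\frac{\alpha h^2\log(1/\gamma)-(\alpha-1)|v|^2/2}{h^2}\Big)\Big\}.
$$
If $h^2\log(1/\gamma)$ is bounded, the second term is at most $1$ outside a fixed ball in $v$, and the first is bounded inside that ball. So (3.2) holds.

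If $h^2\log(1/\gamma)\to\infty$ along a sequence, the second term tends to infinity for each fixed $v$. Then $\liminf\mathcal A\ge c\,\sigma(v)^{\alpha-1}$ along this sequence, for every $v$. So (3.2) fails.

(ii) On intervals of length $h\le1$ contained in $[h,\infty)$, the density varies by a bounded factor, so the ratio in (2.2) is bounded. Every other interval has $G(Q)\le Ch^{a+1}$, so its ratio is at most $Ch^{a(\alpha-1)-1}\gamma^{-\alpha}$. This order is attained by $Q=[-h/2,h/2)$, for which $W(Q)=\infty$. $\square$

### Proof of Theorem 2

Let $k\ge1$ be an integer and let $0\le t<k\kappa$. By (K.2) there are $\delta\in(0,1)$ and $\kappa'>t/k$ such that $K\ge\kappa'$ on $[-\delta,\delta]^d$. We record three facts, which are also used for Theorem 3.

**(I)** Suppose that $nh^d\gamma\le t$ and that a cube $Q$ of side $\delta h$ has $N_n(Q)\ge k$. Then $\widehat f_{n,h}\ge k\kappa'/(nh^d)>\gamma$ on $Q$. By (2.1),
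$$
\widehat{\mathcal D}_{n,h,\gamma}\ge c\,n^{-\alpha}G(Q)^{1-\alpha}.
$$

**(II)** Fix $B>0$. For large $n$ and every $(h,\gamma)\in T_n$, some cube $Q$ of side $\delta h$ satisfies $n^{-\alpha}G(Q)^{1-\alpha}=B$. Indeed, $G(Q)$ is continuous in the centre of $Q$ and vanishes at infinity. By covering a fixed cube of positive mass, we see that its supremum is at least $ch^d\ge c/n$. The required value $(Bn^\alpha)^{-1/(\alpha-1)}$ is $o(1/n)$, so it is attained.

**(III)** Suppose that $n\ge2k$, $np\le1$ and $F(Q)\ge p$. By the binomial formula, $Q$ contains at least $k$ of the $X_i$ with $n/2<i\le n$ with probability at least $c(np)^k$.

Now take $k=\lceil\alpha\rceil-1<\alpha$, and choose $t<k\kappa$ larger than the lower limit in the statement. By (II), we can choose integers $n_s$ with $n_1\ge2k$ and $n_{s+1}\ge2n_s$, pairs $(h_s,\gamma_s)\in T_{n_s}$, and cubes $Q_s$ of side $\delta h_s$, such that
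$$
n_sh_s^d\gamma_s\le t,\qquad n_s^{-\alpha}G(Q_s)^{1-\alpha}=\log(s+1).
$$
Put $p_s=s^{-1/k}/n_s$ and $f_s=p_sg\mathbf 1_{Q_s}/G(Q_s)$. Then $\sum p_s\le1$, and $\int f_s^\alpha w=s^{-\alpha/k}\log(s+1)$ is summable. So the $f_s$ can be glued.

The events in (III) for $(n_s,Q_s)$ involve disjoint blocks of observations and have probabilities at least $c/s$. Hence a.s. infinitely many of them occur. When the $s$-th occurs, (I) gives $\widehat{\mathcal D}_{n_s,h_s,\gamma_s}\ge c\log(s+1)$. $\square$

### Proof of Theorem 3

By (G.1) with $c=1/\varepsilon$, there is $M$ such that $\mathcal A(\ell,1/n)\le M$ for all large $n$ and all $\ell\le n^{-\varepsilon}$. Define regular cubes with this $M$. For large $n$, every cube $Q$ of side at most $n^{-\varepsilon}$ with $G(Q)>0$ then satisfies
$$
Q\text{ is regular}\qquad\text{or}\qquad n^\alpha G(Q)^{\alpha-1}\le M|Q|^\alpha. \tag{5.10}
$$
If $t\ge\kappa$, then $\gamma\ge1/n$ on $T_n$ for large $n$, so (3.2) holds. Theorems 1 and 2 therefore settle every case except
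$$
\alpha=k\in\{2,3,\dots\},\qquad(k-1)\kappa\le t<k\kappa .
$$

**Case 1: $\rho_n\to\infty$.** We construct a counterexample in stages $s=1,2,\dots$, with $\delta$ as in the proof of Theorem 2.

At stage $s$, take an integer $n_0\ge2^sk$ that exceeds twice every sample size used at earlier stages and satisfies $\rho_{n_0}\ge2^{k4^s}$. Put $h_0=\rho_{n_0}n_0^{-\beta}$. If $n_0$ is large enough, (II) provides a cube $U$ of side $\delta h_0$ with
$$
n_0^{-k}G(U)^{1-k}=2^s,\qquad M|U|^k<2^{-s}.
$$
By (5.10), $U$ is regular. Put $p=4^{-s/k}/n_0$ and $f_s=p\mathbf 1_U/|U|$. Then $\int f_s\le2^{-s}$ and $\int f_s^kw\le Mp^kG(U)^{1-k}=M2^{-s}$. So the $f_s$ can be glued.

For $0\le i<4^s$ put
$$
n_i=2^{i(k-1)d}n_0,\qquad h_i=2^{-ik}h_0 .
$$
The choice of $n_0$ gives $h_i\ge n_0^{-\beta}\ge n_i^{-\beta}$. Since $\beta d<1$, we also have $h_i\le\rho_{n_0}n_i^{-\beta}\le\rho_{n_i}n_i^{-\beta}$. Thus $h_i$ is an allowed bandwidth at sample size $n_i$.

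Cut $U$ into $2^{ikd}$ cubes of side $\delta h_i$. At least half of them have $G(Q)\le2^{1-ikd}G(U)$, and each of these satisfies
$$
n_i^{-k}G(Q)^{1-k}\ge2^{s+1-k},\qquad F(Q)\ge2^{-ikd}p .
$$
Note that $n_i2^{-ikd}p=2^{-id}4^{-s/k}\le1$. By (III), each of these cubes contains at least $k$ observations with index in $(n_i/2,n_i]$ with probability at least $c2^{-ikd}4^{-s}$. By (NA), the event $E_{s,i}$ that at least one of them does has probability at least $c4^{-s}$.

The events $E_{s,i}$ involve disjoint blocks of observations, and $\sum_{s,i}\mathbb P(E_{s,i})=\infty$. So a.s. they occur for infinitely many $s$. On $E_{s,i}$, fact (I) gives $\sup_{T_{n_i}}\widehat{\mathcal D}_{n_i,h,\gamma}\ge c2^s$. The scheme is therefore not universally consistent.

**Case 2: $\rho_n\le\rho<\infty$.** By the sufficiency proof of Theorem 1, it is enough to verify the second part of (5.7) with $m=k$, assuming $\mathcal D_k(f,g)<\infty$.

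Put $\nu_j=\lceil(6\rho2^j)^{1/\beta}\rceil$. If $j=j(h)$ for a bandwidth of $T_n$, then $n\le\nu_j\le C_1n$ for a constant $C_1$. Hence $S^{(k)}_{n,j}(C_1L)\le C_1^kS^{(k)}_{\nu_j,j}(L)$, and it suffices to show that
$$
\lim_L\limsup_jS^{(k)}_{\nu_j,j}(L)=0\quad\text{a.s.} \tag{5.11}
$$
Since $\varepsilon<\beta$, (5.10) applies at level $j$ with $n=\nu_j$ for all large $j$. We consider only those levels.

Keep the notation $r,r_Q,r^*,a_Q$ from the proof of Lemma 3. For $Q\in\mathcal Q_j$ put $N=N_{\nu_j}(Q)$ and
$$
\lambda_Q=\nu_jF(Q),\qquad b_Q=\nu_j^{-k}G(Q)^{1-k},\qquad\zeta_Q=b_QN^k\mathbf 1\{N\ge k\},\qquad\zeta_Q^L=\zeta_Q\mathbf 1\{\widehat r_{\nu_j}(Q)>L\}.
$$
Thus $a_Q=b_Q\lambda_Q^k$ and $S^{(k)}_{\nu_j,j}(L)=\sum_{Q\in\mathcal Q_j}\zeta_Q^L$.

Factorial moments give $\mathbb P(N\ge k)\le\lambda_Q^k$, and $\mathbb EN^p\mathbf 1\{N\ge k\}\le C(\lambda_Q^k+\lambda_Q^p)$ for integers $p\ge k$. Therefore
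$$
\mathbb E(\zeta_Q\wedge1)^2\le\min\big\{a_Q/b_Q,\ C(a_Qb_Q+a_Q^2)\big\}. \tag{5.12}
$$
We claim that, summing over all levels,
$$
\sum_Q\mathbb E(\zeta_Q\wedge1)^2<\infty. \tag{5.13}
$$

If $Q\in\mathcal Q_j$ is not regular, (5.10) gives $1/b_Q\le M2^{-jdk}$. Since $\sum_{Q\in\mathcal Q_j}a_Q\le\mathcal D_k(f,g)$, these cubes contribute a finite amount to (5.13).

If $Q$ is regular and $Q'\subset Q$ is a grid cube, then (2.1) gives
$$
G(Q')^{1-k}\le|Q'|^{-k}W(Q)\le M(|Q|/|Q'|)^kG(Q)^{1-k}. \tag{5.14}
$$
This has two consequences.

First, each child of a regular cube carries at least a fixed fraction $c$ of its mass, and hence at most the fraction $1-c$. So a bounded number of regular cubes share any given root $P$. Each of them has $a_Q\le2^{k-1}a_P$. By (5.1), $\sum_{Q\text{ regular}}a_Q^2<\infty$.

Second, if $Q$ and $Q'$ in (5.14) have levels $j<j'$, then $b_{Q'}\le C\theta^{j'-j}b_Q$ with $\theta=2^{-k(1/\beta-d)}<1$. Among the regular cubes containing a given point, a bounded number thus have $b_Q$ in any interval $[2^i,2^{i+1})$. Consequently
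$$
\sum_{Q\text{ regular}}a_Q\,(b_Q\wedge b_Q^{-1})\le\int r(x)^k\sum_{Q\ni x,\ Q\text{ regular}}(b_Q\wedge b_Q^{-1})\,dG(x)\le C\mathcal D_k(f,g).
$$
These two bounds and (5.12) prove (5.13).

By (5.13), a.s. only finitely many $\zeta_Q$ exceed $1$. By (NA), the variables $\zeta_Q^L\wedge1$ of one level have nonpositive covariances. Chebyshev's inequality, (5.13) and the Borel–Cantelli lemma then give
$$
\limsup_jS^{(k)}_{\nu_j,j}(L)\le\limsup_j\sum_{Q\in\mathcal Q_j}\mathbb E\zeta_Q^L\quad\text{a.s.}
$$
The moment bound with $p=k$ gives $\mathbb E\zeta_Q\le Ca_Q$. With $p=k+1$ it gives $\mathbb E\zeta_Q^L\le Ca_Qr_Q/L$ when $\lambda_Q\ge1$. So
$$
\sum_{Q\in\mathcal Q_j}\mathbb E\zeta_Q^L\le C\int r(x)^k\Big(\min\Big\{1,\frac{r^*(x)}L\Big\}+\mathbf 1\{\nu_jF(Q_j(x))<1\}\Big)dG(x).
$$
For almost every $x$ with $f(x)>0$ we have $\nu_jF(Q_j(x))\sim\nu_j2^{-jd}f(x)\to\infty$. Let $j\to\infty$ and then $L\to\infty$. Dominated convergence gives (5.11). $\square$

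### Proof of Theorem 4

Let $\widetilde g$ stand for $g_h$ or $\check g_{n,h}$. We first show that, for each $\Lambda$, a.s.
$$
\int\Phi_\Lambda(\widetilde f,\widetilde g)\to\int\Phi_\Lambda(f,g)\quad\text{uniformly on }T_n. \tag{5.15}
$$
For $g_h$, this follows from Lemma 1 and $\|g_h-g\|_1\to0$.

For $\check g_{n,h}$, write $\check g_{n,h}=\widehat g+z$. Here $\widehat g$ is the uniform-kernel estimator with bandwidth $12h$, and $z=1/(n'(12h)^d)$. Since $\Phi_\Lambda$ is Lipschitz and $0\le\Phi_\Lambda(a,b)\le\Lambda^{\alpha-1}a$, the error in (5.15) is at most
$$
C\Big(\|\widetilde f-f\|_1+\|\widehat g-g\|_1+\int f\wedge z\Big).
$$
This tends to $0$ by Lemma 1, applied to both samples. As in the proof of Theorem 1, it remains to control the integral over $\{\widetilde f>\Lambda\widetilde g\}$ when $\mathcal D_\alpha(f,g)<\infty$.

Take $m=\lfloor\alpha\rfloor+1$, and define $R_Q$ as in the proof of Lemma 3. For $\widetilde g=g_h$ put $V_Q=1$. For $\widetilde g=\check g_{n,h}$, let $Q_*$ be the smallest grid cube with the same root as $Q$, and put
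$$
V_Q=\sup_{l\ge1}\frac{l\,G(Q_*)}{1+\#\{i\le l:Y_i\in Q_*\}} .
$$
By the strong law, $V_Q\ge1$ a.s. Let $\iota_u$ be the index of the $u$-th of the $Y_i$ to fall in $Q_*$. Then $V_Q\le G(Q_*)\sup_u\iota_u/u$. The ratios $\iota_u/u$ are averages of independent geometric variables with parameter $G(Q_*)$. Doob's inequality for reverse martingales therefore gives $\mathbb EV_Q^m\le C$.

The variables $R'_Q=R_QV_Q$ satisfy (a), (b) and (c).

- Property (a) follows by conditioning on $V_Q$, which is independent of $R_Q$.
- Property (b) holds because $V_Q$ depends only on the root of $Q$.
- For (c), restrict both suprema to finite ranges. Apply (NA) to the $X_i$ conditionally on the $Y_i$. Then apply it to the $Y_i$, with nonincreasing functions and the disjoint sets $Q_*\subset Q$, and pass to the limit.

Hence (5.2) holds with $R'_Q$ in place of $R_Q$.

Let $\widehat f(x)>\gamma$, and let $Q$ be the attached cube of (5.8). Then $Q\subset B_{x,h}$, $|B_{x,h}|\le4^d|Q|$ and $G(Q_*)\ge G(Q)/2$. It follows that
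$$
\widetilde f(x)\le c_0R_Q\,\bar g_Q,\qquad\widetilde g(x)\ge\frac{\bar g_Q}{2\cdot4^dV_Q}.
$$
With $\Lambda=2\cdot4^dc_0L$, and using $V_Q\ge1$, we obtain
$$
\int_{\{\widetilde f>\Lambda\widetilde g\}}\widetilde f^{\,\alpha}\,\widetilde g^{\,1-\alpha}dx\le C\sum_{\text{grids}}\ \sum_{Q\in\mathcal Q_{j(h)}}G(Q)(R'_Q)^\alpha\mathbf 1\{R'_Q>L\}.
$$
Take the supremum over $T_n$, let $n\to\infty$ and then $L\to\infty$, and apply (5.2). $\square$
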